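# Fewer Hidden Units than Interactions: Deep Boltzmann Machines for Large Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A restricted Boltzmann machine needs at least about $m/n$ hidden units to model $m$ prescribed interactions among $n$ binary variables. We show that, for every set of $m\ge2$ interactions, a deep Boltzmann machine with two hidden layers of $O(n^2m^{1-\delta})$ units approximates all the corresponding Markov random fields arbitrarily well, where $1/\delta=O(\log^2(2n/\log m))$. For $m\ge 2^{\alpha n}$ with fixed $\alpha>0$, this saves a fixed power of $m$. In the same range, every restricted Boltzmann machine with $m$ hidden units and parameters bounded by $2^{\mathrm{poly}(n)}$ can be replaced, up to an exponentially small relative error, by a deep one with $m^{1-\Omega(1)}$ hidden units. Under the nonuniform nondeterministic strong exponential time hypothesis, the exponent $\delta$ in the first result cannot be made an absolute constant.

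## 1. Introduction

Hidden units allow a network with pairwise connections to express interactions among many variables. Younes (1996) showed that a restricted Boltzmann machine can model the interactions of a hierarchical model at the price of one hidden unit each. Counting parameters shows that, with one hidden layer, this price cannot be lowered by more than a factor of about $n$, the number of visible units. In his comparison of network architectures, Montúfar (2015) asked for a generalization of Younes' theorem to deep Boltzmann machines. This is a concrete form of the main question of that paper, namely what a deep network gains over a shallow one.

The known constructions are of two kinds. Some treat each interaction separately and spend at least one hidden unit on it (Boros et al., 2020; King & Strelchuk, 2020). Others let hidden units stand for products of visible variables that several interactions have in common. This gives $O(2^{n/2})$ hidden units for the set of all interactions, and $O(n^{d/2})$ for all interactions of a fixed order $d$ (Anthony et al., 2017). It gives no saving when the interactions overlap little, and there are such families of exponential size. It would therefore be natural to expect that unstructured interactions cost one hidden unit each at any depth.

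We show that they do not. For *every* set of $m\ge2^{\alpha n}$ interactions, two hidden layers of $O(m^{1-\delta})$ units suffice, where $\delta>0$ depends only on $\alpha>0$. The size depends neither on the interaction coefficients nor on the required accuracy. A gain over all restricted Boltzmann machines appears already for quasi-polynomial $m$. To our knowledge, no bound sublinear in $m$ was known for arbitrary interaction sets with $m\le 2^{n/2}$.

The method also applies to shallow networks themselves. Earlier separations of deep and restricted Boltzmann machines exhibit particular hard distributions, under a bound on the weights or a complexity assumption (Martens et al., 2013; Gao & Duan, 2017; Reinhart & De les Coves, 2026). Our gap is smaller, but it holds for every exponentially wide restricted Boltzmann machine with parameters bounded by $2^{\mathrm{poly}(n)}$. All savings in this paper concern the number of units. The number of connections behaves differently, and we determine it separately.

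Our main tool is the probabilistic polynomial, used as in the algorithms of Abboud et al. (2015): many terms are grouped, replaced by a random polynomial of low degree, and corrected by a majority vote. That technique operates on numbers with finitely many digits, whereas a Markov random field has arbitrary real coefficients. The additional idea is that the hidden units never compute the energy. They only certify which of a few polynomial formulas for it is valid at the current visible state.

Section 2 treats interaction models. Section 3 treats the replacement of shallow networks by deep ones. Section 4 contains lower bounds. Section 5 tabulates the results and Section 6 discusses what remains open. The models are defined in Appendix A.

## 2. Interaction Models

Let $I$ be a family of $m$ nonempty subsets of $\{1,\dots,n\}$, and write $v^\lambda=\prod_{i\in\lambda}v_i$. The Markov random fields with interactions $I$ form the $m$-dimensional exponential family
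$$\mathcal E_I=\Big\{p(v)\propto\exp\Big(\sum_{\lambda\in I}\theta_\lambda v^\lambda\Big):\theta\in\mathbb R^I\Big\},\qquad v\in\{0,1\}^n .$$
A network *approximates $\mathcal E_I$ arbitrarily well* if the closure of its set of visible distributions contains $\mathcal E_I$.

We write $\log$ for the binary logarithm. The degree of a function on $\{0,1\}^n$ is the degree of its multilinear polynomial. The number of monomials of degree at most $D$ is denoted by $M(D)$. It satisfies $M(D)\le(en/D)^D$ for $1\le D\le n$.

### 2.1. Restricted Boltzmann Machine

**Theorem 1** (Younes 1996; see also Montúfar & Rauh 2017)**.** *If $I$ is closed under taking nonempty subsets, a restricted Boltzmann machine with $m$ hidden units approximates $\mathcal E_I$ arbitrarily well. For every $I$, a restricted Boltzmann machine with this property has at least $(m-n)/(n+1)$ hidden units.*

The second statement is the usual parameter count. With $H$ hidden units the model is a semialgebraic set of dimension at most $(n+1)H+n$, and so is its closure.

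### 2.2. Deep Boltzmann Machine

The following is our main result.

**Theorem 2.** *Let $I$ be any family of $m\ge2$ interactions among $n$ binary variables, and put*
$$\delta=\frac1{1024\,\log^2(2n/\log m)} .$$
*A deep Boltzmann machine with two hidden layers of $O(n^2m^{1-\delta})$ binary units approximates $\mathcal E_I$ arbitrarily well. The implied constant is absolute.*

If $m\ge2^{\alpha n}$, then $\delta\ge1/(1024\log^2(2/\alpha))$. The bound falls below the lower bound of Theorem 1 as soon as $\log m\ge C\log^3n$, for a sufficiently large absolute constant $C$.

Sharing products of visible variables cannot give this result. That method requires a *pairwise cover*, a collection of sets such that each $\lambda\in I$ is a union of two of them (Anthony et al., 2017). Divide $n=4d$ variables into groups of four, and let each $\lambda$ contain one variable from each group. By the Gilbert–Varshamov bound there are $2^{\Omega(n)}$ such sets with all pairwise intersections smaller than $d/2$. A pairwise cover contains a subset of each $\lambda$ of size at least $d/2$, and these $m$ subsets are distinct.

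The proof of Theorem 2 has three parts. We first describe which functions the hidden units can be forced to compute. We then show how a few such functions can serve a large block of interactions. Finally we supply the random polynomials that this step requires.

A *feature list* is a sequence $h=(h_1,\dots,h_H)$ of Boolean functions of $v$, built by the following two steps. A function is called available if it is one of $v_1,\dots,v_n$ or has already been appended.

- **Product.** Append the product of two available functions.
- **Digits.** Take a real affine combination of available functions whose values all lie in $\{0,\dots,2^b-1\}$. Append its $b$ binary digits, most significant first.

The second step includes negation, so a Boolean circuit with $G$ gates of fan-in two costs $O(G)$ entries. All monomials of degree at most $D$ cost at most $M(D)$ entries. Once they are available, any integer-valued function of degree at most $D$ and absolute value at most $2^b$ can be shifted by $2^b$ and written in binary with $b+2$ further entries. This cost does not depend on how many monomials the function contains.

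**Lemma 3.** *Let $h$ be a feature list of length $H$, and let $Q$ be a real polynomial of degree at most two in $n+H$ variables. A deep Boltzmann machine with two hidden layers of $n+H$ units approximates $p(v)\propto\exp Q(v,h(v))$ arbitrarily well.*

This combines standard penalty functions (Rosenberg, 1975) with the reduction of a general Boltzmann machine to two hidden layers (see Gao & Duan, 2017).

*Proof.* Introduce a binary variable for each entry of the list. To a product step $w=xy$ assign the penalty $xy-2xw-2yw+3w$. It is zero if $w=xy$ and positive otherwise. To a digit step for the affine combination $L$ assign the penalty $(L-\sum_i2^iw_i)^2$.

Let $\Pi$ be the sum of the penalties. It is a nonnegative quadratic function of $z\in\{0,1\}^{n+H}$. By induction over the steps, it vanishes exactly at the points $z=(v,h(v))$.

For $K>0$ write $Q-K\Pi=\ell(z)+\sum_{a<b}J_{ab}z_az_b$ with $\ell$ affine. Give the visible state $v$ and the hidden layers $z',z''\in\{0,1\}^{n+H}$ the logarithmic weight
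$$\ell(z')+\sum_{a<b}J_{ab}z'_az''_b-K'\sum_{i\le n}(v_i-z'_i)^2-K'\sum_{a\le n+H}(z'_a-z''_a)^2 .$$
Only adjacent layers interact. Letting first $K'\to\infty$ and then $K\to\infty$ gives the visible distribution $p$. ∎

The next lemma is the source of the saving.

**Lemma 4.** *Let $g_1,\dots,g_m$ be Boolean functions on $\{0,1\}^n$, and let $t$ be an integer with $4\le t\le n$. Suppose that for each $j$ there is a random integer-valued function $P_j$, always of degree at most $D$ and absolute value at most $2^{cn}$, such that*
$$\Pr[P_j(v)\ne g_j(v)]\le2^{-t}\qquad\text{for every }v .$$
*Then there is a feature list $h$ of length $M(D)+O\big(n^2(m2^{-t}+1)\big)$ such that every $g_j(v)$ equals, for all $v$, a polynomial of degree at most two in $(v,h(v))$. The implied constant depends only on $c$.*

*Proof.* Begin the list with all monomials of degree at most $D$. Divide the functions $g_j$ into $\lceil m/2^{t-4}\rceil$ blocks of size at most $2^{t-4}$. It suffices to treat one block $g=(g_1,\dots,g_s)$ with $O(n^2)$ further entries.

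*Choosing candidates.* Let $R=n+1$, and draw $R$ independent copies $P^1,\dots,P^R$ of the vector $(P_1,\dots,P_s)$. Call $r$ *correct at $v$* if $P^r(v)=g(v)$ in all $s$ coordinates. For fixed $v$, each $r$ is incorrect with probability at most $s2^{-t}\le1/16$. The probability that at least $R/2$ indices are incorrect is therefore at most
$$2^R\,16^{-R/2}=2^{-n-1}. \tag{1}$$
By a union bound over $v$, we can fix $P^1,\dots,P^R$ so that more than half of the indices are correct at every $v$.

*Choosing a fingerprint.* Draw $u$ uniformly from $\{1,\dots,R2^{n+1}\}^s$. If $r$ is incorrect at $v$, then $u\cdot(P^r(v)-g(v))=0$ has probability at most $1/(R2^{n+1})$. There are at most $R2^n$ such pairs $(r,v)$. Hence we can fix $u$ so that, for all $r$ and $v$,
$$u\cdot P^r(v)=u\cdot g(v)\quad\Longleftrightarrow\quad r\text{ is correct at }v. \tag{2}$$

*Selecting a correct candidate.* Each $y_r=u\cdot P^r$ is integer-valued, of degree at most $D$, and of absolute value $2^{O(n)}$. Append the binary digits of $y_1,\dots,y_R$, using a common shift. This costs $O(n^2)$ entries.

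At every $v$, more than half of the numbers $y_r(v)$ equal $u\cdot g(v)$. Their digitwise majority therefore represents $u\cdot g(v)$. By (2), comparing $y_r$ with this majority decides whether $r$ is correct. A Boolean circuit with $O(n^2)$ gates thus computes
$$\sigma_r(v)=\mathbb 1[\,r\text{ is the least correct index at }v\,],\qquad r=1,\dots,R .$$
Append this circuit. For every $j$ in the block and every $v$ we have
$$g_j(v)=\sum_{r=1}^R\sigma_r(v)\,P^r_j(v). \tag{3}$$
Each $P^r_j$ is an affine combination of the shared monomials, so (3) is quadratic in $(v,h(v))$. ∎

It remains to find the random polynomials for a monomial. The subsampling construction below goes back to Aspnes et al. (1994), and degree $O(t\log(2n/t))$ was obtained by Bhandari et al. (2021). We give a proof because we also need integrality and a bound on the values.

Put $f(t)=t\log^2(44n/t)$. Differentiation shows that $f$ is increasing on $(0,n]$. In particular, $f(t)\le 30n$ there.

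**Lemma 5.** *For every $\lambda$ and every integer $t$ with $1\le t\le n$, there is a random integer-valued function $P$, of degree at most $t\log(44n/t)$ and absolute value at most $2^{f(t)}$, such that $\Pr[P(v)\ne v^\lambda]\le2^{-t}$ for every $v$.*

*Proof.* Let $J=\lceil\log(11n/t)\rceil$, so that $J+1\le\log(44n/t)$. Put $U_0=\lambda$, and obtain $U_{j+1}$ from $U_j$ by keeping each element independently with probability $1/2$. Define
$$X_j(v)=\sum_{i\in U_j}(1-v_i),\qquad \psi(X)=\prod_{a=1}^t\Big(1-\frac Xa\Big),\qquad P=\prod_{j=0}^J\psi(X_j).$$
We have $\psi(0)=1$, and $\psi(X)=(-1)^t\binom{X-1}t$ for positive integers $X$. Thus $\psi$ is integer-valued and bounded by $(en/t)^t$ on $\{0,\dots,n\}$. This proves the claims about the degree and the values.

If $v^\lambda=1$, all $X_j$ vanish and $P(v)=1$. Suppose that $v^\lambda=0$, so $X_0\ge1$. Then $P(v)=0$ whenever some $X_j$ lies in $\{1,\dots,t\}$. This can fail in two ways.

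First, we may have $X_J>t$. This has probability at most
$$\binom n{t+1}2^{-J(t+1)}\le(e/11)^{t+1}\le4^{-t-1}.$$
Second, the sequence may jump from a value above $t$ directly to zero. Condition on the first index $j\ge1$ with $X_j\le t$, and on the value $X_{j-1}=x>t$. The conditional probability that $X_j=0$ is
$$\Big(\sum_{a=0}^t\binom xa\Big)^{-1}\le\frac1{2^{t+1}-1}.$$
The two bounds add up to at most $2^{-t}$. ∎

*Proof of Theorem 2.* Let $\Lambda=\log(2n/\log m)$. Since $m\le2^n$, we have $\Lambda\ge1$. Put $t_0=\delta\log m$ and $t=\lfloor t_0\rfloor$.

If $t<4$, then $m^\delta<16$. In this case compute each $v^\lambda$ by at most $n$ product steps and apply Lemma 3.

Otherwise apply Lemmas 4 and 5 to the functions $v^\lambda$, with $D=t\log(44n/t)$ and $c=30$. We have $\log M(D)\le f(t)$: for $D\le n$ this follows from $D\ge t$, and for $D>n$ it follows from $M(D)=2^n$. Moreover,
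$$\log(44n/t_0)=\log(22\cdot1024)+2\log\Lambda+\Lambda\le18\Lambda .$$
Hence
$$\log M(D)\le f(t_0)\le\tfrac{324}{1024}\log m\le\tfrac12\log m .$$
Since $2^{-t}\le2m^{-\delta}$, the feature list has length $O(n^2m^{1-\delta})$. For every real $\theta$, the function $\sum_\lambda\theta_\lambda v^\lambda$ is quadratic in $(v,h(v))$. Lemma 3 completes the proof. ∎

### 2.3. Spin and Cardinality Interactions

Interactions are often written as products $\prod_{i\in\lambda}(2v_i-1)$. One such product expands into $2^{|\lambda|}$ monomials, so this case needs a separate argument. We allow arbitrary functions of the number of active variables in each set.

**Theorem 6.** *For every $\alpha>0$ there are $C,\delta>0$ with the following property. For every family $I$ of $m\ge2^{\alpha n}$ sets, a deep Boltzmann machine with two hidden layers of at most $Cm^{1-\delta}$ units approximates arbitrarily well every distribution*
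$$p(v)\propto\exp\sum_{\lambda\in I}\varphi_\lambda\Big(\sum_{i\in\lambda}v_i\Big),$$
*where the $\varphi_\lambda$ are arbitrary real functions.*

The polynomials used here are a one-step version of the sampling construction of Alman & Williams (2015).

*Proof.* Bounded values of $n$ are absorbed in $C$, so assume that $n$ is large. The exponent is a linear combination of at most $(n+1)m$ functions $\mathbb 1[z(v)=a]$, where $z(v)=\sum_{i\in\lambda}v_i$. Choose $\eta\in(0,1)$, depending only on $\alpha$, with $M(\eta n)\le2^{\alpha n/2}$. Let $q=\lfloor\eta n/3\rfloor$.

Draw $i_1,\dots,i_q$ independently and uniformly from $\{1,\dots,n\}$, and put
$$\hat z=\frac nq\sum_{r=1}^q\mathbb 1[i_r\in\lambda]\,v_{i_r}.$$
Hoeffding's inequality gives $\Pr[|z-\hat z|>q]\le2e^{-2q^3/n^2}\le2^{-\gamma n}$ for some $\gamma=\gamma(\alpha)\in(0,1)$.

Let $P(v)$ be the value at $z(v)$ of the polynomial that interpolates $\mathbb 1[\,\cdot=a]$ at the $2q+1$ integers $\lceil\hat z\rceil-q,\dots,\lceil\hat z\rceil+q$. This value is correct whenever $|z-\hat z|\le q$. The interpolation nodes depend on at most $q$ variables, so $P$ has degree at most $3q\le\eta n$. Newton's forward difference formula shows that $P$ is integer-valued and of absolute value $2^{O(n)}$.

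Lemmas 3 and 4, with $t=\lfloor\gamma n\rfloor$, give layers of size $O(\sqrt m+n^3m2^{-\gamma n}+n^2)$. Since $2^{\alpha n}\le m\le2^n$, this is $O(m^{1-\gamma/2})$. ∎

## 3. Shallow Networks

We now start from a given shallow network and ask for a smaller deep one.

### 3.1. Restricted Boltzmann Machine

**Theorem 7.** *For every $\alpha>0$ there are $C,\delta>0$ with the following property. Let $p$ be the visible distribution of any restricted Boltzmann machine with $n$ visible units, $m\ge2^{\alpha n}$ hidden units, and real parameters of absolute value at most $2^B$, where $B\ge1$. Then a deep Boltzmann machine with two hidden layers of at most $CBm^{1-\delta}$ units has a visible distribution $\tilde p$ with*
$$|\ln\tilde p(v)-\ln p(v)|\le2^{-n}\qquad\text{for all }v .$$

A fixed power of $m$ is saved even for $B=m^{\delta/2}$, which allows doubly exponential weights. In contrast to Theorem 2, the accuracy is finite.

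The proof reduces the problem to counting how many functions in a block of threshold functions are active. Counts are integers, so approximate polynomials suffice and the error can be rounded away. For related polynomial representations of threshold functions, see Srinivasan (2013) and Alman et al. (2016).

**Lemma 8.** *For every $\eta\in(0,1)$ there is $\tau\in(0,1)$ such that the following holds for all large $n$. For every threshold function $g$ on $\{0,1\}^n$ there is a random real function $P$, of degree at most $\eta n$ and absolute value $2^{O(n)}$, such that*
$$\Pr\big[\,|P(v)-g(v)|>2^{-\tau n}\big]\le2^{-\tau n}\qquad\text{for every }v .$$

*Proof.* We pass from inequalities to equalities, from equalities to cosines, and from cosines to polynomials.

*Equalities.* Following Hansen & Podolskii (2010), we write
$$g(v)=\sum_{s=1}^{\kappa}\mathbb 1[a_s(v)=0] \tag{4}$$
with integer affine functions $a_s$ and $\kappa=O(n^2\log n)$. Here is the argument.

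Every threshold function has integer weights with $O(n\log n)$ binary digits (Muroga et al., 1961). Expanding these weights gives $g=\mathbb 1[\sum_{s\le\kappa}d_sx_s\ge c]$. Here each $x_s$ is some $v_i$ or $1-v_i$, the $d_s$ are powers of two in nonincreasing order, and $c$ is an integer. If $c\le0$, then $g=\mathbb 1[0=0]$.

Otherwise put $A_s=\sum_{r\le s}d_rx_r$. Then $g=1$ exactly when $A_{s-1}<c\le A_s$ for some $s$, and this $s$ is unique. Both $A_{s-1}$ and $A_s$ are multiples of $d_s$, so the condition says that $x_s=1$ and $A_s=d_s\lceil c/d_s\rceil$. Thus (4) holds with
$$a_s=2\big(A_s-d_s\lceil c/d_s\rceil\big)+1-x_s .$$

*Cosines.* Draw $\xi_1,\dots,\xi_J$ independently and uniformly from $[0,1]$, and put
$$G(v)=\frac1J\sum_{j=1}^J\sum_{s=1}^\kappa\cos\big(2\pi\xi_ja_s(v)\big).$$
By (4), its mean is $g(v)$. Its variance is at most $\kappa^2/J$, so
$$\Pr\big[\,|G(v)-g(v)|>\kappa J^{-1/3}\big]\le J^{-1/3}. \tag{5}$$

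*Polynomials.* Fix the $\xi_j$. After reducing coefficients modulo $2\pi$, each cosine has the form $\cos z(v)$ with $z=w_0+\sum_iw_iv_i$ and $|w_i|\le\pi$. Let $q=\lfloor\eta n/2\rfloor$. Draw independent uniform indices $i_1,\dots,i_q$, and put $\hat z=w_0+\frac nq\sum_rw_{i_r}v_{i_r}$. Replace $\cos z$ by
$$\sum_{a=0}^{q-1}\frac{\cos^{(a)}(\hat z)}{a!}\,(z-\hat z)^a .$$
Since $\hat z$ depends on at most $q$ variables, this function has degree at most $2q\le\eta n$. Its absolute value is at most $e^{2\pi n}$.

If $|z-\hat z|\le q/6$, the Taylor remainder is at most $(q/6)^q/q!\le2^{-q}$. By Hoeffding's inequality, the condition fails with probability at most $2\exp(-q^3/(72\pi^2n^2))$. For large $n$, both bounds are at most $2^{-\gamma n}$ for some $\gamma=\gamma(\eta)\in(0,1)$.

Take $J=\lceil2^{\gamma n/2}\rceil$, and let $P$ be the result of replacing all cosines in $G$. By (5) and a union bound,
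$$|P(v)-g(v)|\le\kappa J^{-1/3}+\kappa2^{-\gamma n}$$
except with probability $J^{-1/3}+\kappa J2^{-\gamma n}$. Hence $\tau=\gamma/7$ works for large $n$. ∎

**Lemma 9.** *Let $\eta,\tau,n$ be as in Lemma 8. Let $F$ be a linear combination of $T$ threshold functions, with integer coefficients of absolute value less than $2^B$, where $B$ is a positive integer. Then $F$ is a linear combination of the entries of a feature list of length*
$$M(\eta n)+O\big(Bn^2(T2^{-\tau n}+1)\big).$$

*Proof.* Begin with all monomials of degree at most $\eta n$. Sorting by the signs and binary digits of the coefficients gives $F=\sum_{\beta=0}^{B-1}2^\beta(F_\beta^+-F_\beta^-)$, where each $F^\pm_\beta$ is a sum of at most $T$ threshold functions. Divide each sum into blocks of at most $2^{\tau n}/16$ terms. It suffices to compute the binary digits of one block sum $S$ with $O(n^2)$ entries.

Add the random functions of Lemma 8 over the block. At each $v$, the result is within $1/16$ of $S(v)$ with probability at least $15/16$. As in (1), we can fix $n+1$ samples such that, at every $v$, more than half of them are this accurate.

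Round the monomial coefficients of the samples to multiples of $2^{-n-4}$. This changes each value by at most $1/16$. After multiplication by $2^{n+4}$, each sample is integer-valued and of absolute value $2^{O(n)}$, so we can append its digits. A circuit with $O(n^2)$ gates now rounds each sample to the nearest integer and takes the digitwise majority. The result is $S(v)$ for every $v$. ∎

*Proof of Theorem 7.* Using all $2^n$ monomials in Lemma 3 approximates every positive distribution arbitrarily well. This settles the case $m>4^n$ and the case of bounded $n$. Assume that $m\le4^n$ and that $n$ is large. Choose $\eta$, depending only on $\alpha$, with $M(\eta n)\le2^{\alpha n/2}\le\sqrt m$. Take $\tau$ from Lemma 8. Constants below may depend on $\alpha$.

With $\phi(x)=\ln(1+e^x)$, we have
$$\ln p(v)=\ell_0(v)+\sum_{j=1}^m\phi(\ell_j(v))$$
for affine functions $\ell_j$. We approximate $\phi$ by a piecewise polynomial. Use $0$ for $x<-4n$ and $x$ for $x\ge4n$. Divide $[-4n,4n)$ into $8n\lceil2^{\tau n/3}\rceil$ equal half-open intervals. On each, use the Taylor polynomial of degree $k=\lceil12/\tau\rceil$ at the left endpoint. The derivative $\phi^{(k+1)}$ is bounded on $\mathbb R$, so the error is everywhere $O(2^{-4n})$. For large $n$ it is at most $2^{-3n-3}$.

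Substitute $x=\ell_j(v)$. The indicator of an interval becomes a difference of two threshold functions. Each polynomial expands into at most $(n+1)^k$ monomials, with coefficients of absolute value $2^{O(B+n)}$. The product of a monomial and a threshold function is a threshold function, because for large $K$
$$v^\lambda\,\mathbb 1[\ell\ge0]=\mathbb 1\Big[\ell-K\sum_{i\in\lambda}(1-v_i)\ge0\Big].$$
For large $n$, the sum $\sum_j\phi(\ell_j)$ is therefore within $2^{-n-3}$ of a linear combination of $T\le m2^{\tau n/2}\le2^{3n}$ threshold functions.

Round the coefficients of this combination to multiples of $2^{-4n-3}$, and call the result $F$. Then $|\ell_0+F-\ln p|\le2^{-n-2}$. By Lemma 9, applied after scaling, $F$ is linear in a feature list of length
$$O\big(\sqrt m+(B+n)\,n^2(m2^{-\tau n/2}+1)\big)=O(Bm^{1-\tau/5}).$$
Here we used $2^{-\tau n/2}\le m^{-\tau/4}$ and $n\le\alpha^{-1}\log m$.

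Normalizing $\exp(\ell_0+F)$ at most doubles the logarithmic error, giving $2^{-n-1}$. By Lemma 3, the deep machine approximates this positive distribution arbitrarily well. ∎

### 3.2. Conditional Restricted Boltzmann Machine

Theorem 7 passes to stochastic maps by conditioning.

**Corollary 10.** *Consider a conditional restricted Boltzmann machine with $k$ inputs, $n$ outputs, $m\ge2^{\alpha(k+n)}$ hidden units, and parameters bounded by $2^B$, where $B\ge1$. A conditional deep Boltzmann machine with two hidden layers of at most $CBm^{1-\delta}$ units reproduces all values $\ln p(y\mid x)$ to within $2^{1-k-n}$. Here $C,\delta>0$ depend only on $\alpha>0$.*

### 3.3. Shallow Feedforward Linear Threshold Network

The same construction gives an exact result for directed networks.

**Theorem 11.** *For every $\alpha>0$ there are $C,\delta>0$ with the following property. Suppose that a Boolean function of $n$ inputs is computed by a linear threshold network with one hidden layer of $m\ge2^{\alpha n}$ units. Let the weights into the hidden layer be arbitrary, and let the output weights be integers of absolute value less than $2^B$, where $B\ge1$. Then the function is computed by a feedforward linear threshold network, with skip connections, that has at most $CBm^{1-\delta}$ units.*

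*Proof.* Every entry of a feature list is a threshold function of $v$ and the earlier entries. This is clear for products. The $i$th digit of $L$ equals $\mathbb 1[L-\sum_{j>i}2^jw_j\ge2^i]$, where the $w_j$ are the higher digits.

For large $n$ and $m\le4^n$, apply Lemma 9 to the weighted sum entering the output unit, with $\eta$ as in the proof of Theorem 7. The list has length $O(Bm^{1-\tau/5})$, and one more unit computes the output. In the remaining cases use all $2^n$ monomials. ∎

## 4. Lower Bounds

The bounds in this section apply to Boltzmann machines on arbitrary graphs, and hence to every depth.

### 4.1. Hidden Units

The exponent $\delta$ in Theorem 2 tends to zero as $n/\log m$ grows. Parameter counting does not explain this, since it leaves room for about $\sqrt m$ units. We give a conditional explanation.

The *nonuniform nondeterministic strong exponential time hypothesis*, NUNSETH, was formulated by Carmosino et al. (2016). It asserts that for every $\varepsilon>0$ there is a $k$ such that the unsatisfiable $k$-CNF formulas in $N$ variables are not recognized by nondeterministic Boolean circuits of size $O(2^{(1-\varepsilon)N})$.

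**Theorem 12.** *Suppose that there are constants $A,\delta>0$ with the following property. For all $n$, all $I$ and all $p\in\mathcal E_I$, some Boltzmann machine with at most $An^A|I|^{1-\delta}$ hidden units has a visible distribution within a factor two of $p$ at every state. Then NUNSETH is false.*

The proof splits the variables of a formula as in Williams (2005), and evaluates a network on many inputs by matrix multiplication as in Williams (2014). For a related use of a nonuniform hypothesis against unrestricted preprocessing, see Gajulapalli et al. (2026).

We need the following theorem of Lotti & Romani (1983). For every $\eta>0$ there is an integer $a\ge1$ such that a $U\times U^a$ matrix and a $U^a\times U$ matrix can be multiplied with $O(U^{a+1+\eta})$ arithmetic operations, by recursive use of a fixed bilinear algorithm over $\mathbb Q$. For $0/1$ matrices, after clearing denominators, all intermediate integers have $O(\log U)$ digits. The same bound therefore holds for Boolean circuits, up to a polylogarithmic factor.

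*Proof.* We may assume that $\delta<1$. Choose $a$ for $\eta=\delta/2$. Fix $k$, let $N$ be large, and put $b=\lfloor N/(a+7)\rfloor$. Divide the $N$ variables into $x\in\{0,1\}^{N-b}$ and $y\in\{0,1\}^b$.

*A fixed Markov random field.* Take one visible unit $v_C$ for each clause $C$ on at most $k$ of the variables $y$, including the empty clause. Thus $n\le(2b+1)^k$. A state $v$ encodes the formula consisting of the clauses with $v_C=0$. Let $\lambda_y$ be the set of clauses falsified by $y$. Then
$$S(v)=\sum_yv^{\lambda_y}$$
is the number of satisfying assignments of this formula. It has $m=2^b$ interactions.

Put $U=n+\lfloor An^Am^{1-\delta}\rfloor$, $T=2^{N-b}$ and $K=T(U+2)$. Apply the assumption to $p\propto e^{-KS}$. After adding a constant to the logarithmic weight $E$ of the resulting machine, we have
$$\tfrac12e^{-KS(v)}\le\sum_he^{E(v,h)}\le2e^{-KS(v)} .$$
There are at most $U-1$ hidden units. It follows that
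$$E(v,h)\le1-KS(v)\ \text{ for all }v,h,\qquad \max_hE(v,h)\ge-U\ \text{ if }S(v)=0. \tag{6}$$
The machine does not depend on the input formula, so it can be built into a circuit.

*The test.* Given a $k$-CNF formula $\Phi$, let $v_x$ encode the formula that remains after assigning $x$. Each $v_x$ is computed from $\Phi$ with $\mathrm{poly}(N)$ gates. The circuit guesses a hidden state $h_x$ for every $x$, and accepts if
$$\sum_xE(v_x,h_x)\ge-TU. \tag{7}$$
If $\Phi$ is unsatisfiable, (6) provides an accepting guess. If $\Phi$ is satisfiable, then $S(v_x)\ge1$ for some $x$. In that case every guess gives a sum of at most $T-K<-TU$.

*The size.* Let $Z$ be the $U\times T$ matrix with columns $(v_x,h_x)$, padded with zeros if necessary. Since $E$ is quadratic, the left side of (7) is an affine function of the entries of $ZZ^\top$.

For large $N$ we have $U\le2^b$, and hence $U^{a+6}\le T$. Divide the columns of $Z$ into groups of $U^a$. The matrix multiplication bound then computes $ZZ^\top$ with $\mathrm{poly}(N)\,TU^{1+\delta/2}$ gates.

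The test (7) is a threshold function of the at most $U^2(N+1)$ binary digits of this matrix. By the integer weight bound of Muroga et al. (1961), it has a circuit of size $\mathrm{poly}(N)\,U^6\le\mathrm{poly}(N)\,T$, whatever the weights of the machine are. The total size is at most
$$\mathrm{poly}(N)\,2^{N-b}\,2^{b(1-\delta)(1+\delta/2)}\le\mathrm{poly}(N)\,2^{N-\delta b/2}.$$
This is $O(2^{(1-\varepsilon)N})$ with $\varepsilon=\delta/(3(a+7))$, which does not depend on $k$. ∎

### 4.2. Connections

For connections we obtain the exact order without any hypothesis. In particular, a constant number of weights per interaction is in general not enough.

**Theorem 13.** *Let $n$ be sufficiently large and $n\le m\le2^{n/3}$. For every family $I$ of $m$ interactions, a deep Boltzmann machine with $O(mn/\log m)$ connections approximates $\mathcal E_I$ arbitrarily well. For some such $I$, every Boltzmann machine with this property has $\Omega(mn/\log m)$ connections.*

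The upper bound uses the table method of Lupanov (1956). The lower bound identifies a face of a polytope by a sum of vertices, in the spirit of Chow (1961).

*Proof.* For the upper bound, divide the variables into $O(n/\log m)$ groups of size at most $\log m$. Computing all monomials within a group takes at most $m$ product steps. Each $v^\lambda$ then takes $O(n/\log m)$ further steps. In Lemma 3, each product step and each visible unit requires $O(1)$ connections, and the coefficients $\theta_\lambda$ enter as biases.

For the lower bound, let $I$ range over the families of $m$ sets of size $\lfloor n/2\rfloor$. There are at least $(2^{2n/3}/(n+1))^m\ge2^{mn/2}$ of them. The closure of $\mathcal E_I$ contains the uniform distribution on
$$\{v:v^\lambda=0\text{ for all }\lambda\in I\},$$
and this set determines $I$.

We count the supports that machines with at most $W$ connections can attain in the limit, where $W\ge n$. After removing isolated hidden units, there are $2^{O(W\log W)}$ possible graphs. For each graph, the joint distributions form an exponential family with a sufficient statistic in $\{0,1\}^w$, where $w\le4W$.

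By compactness, a limit of visible distributions is the marginal of a limit of joint distributions. The support of the latter consists of all states whose statistic lies in some face of the convex hull of the statistics (Barndorff-Nielsen, 1978).

Every nonempty face has $w+1$ vertices, possibly repeated, whose average lies in its relative interior. The sum of these vertices belongs to $\{0,\dots,w+1\}^w$ and determines the face. So each graph gives at most $(w+2)^w$ supports.

If $W$ connections suffice for all $I$, it follows that $W\log W=\Omega(mn)$. This excludes $W=n$. Either $W>mn$, or $\log W\le2\log m$. In both cases $W=\Omega(mn/\log m)$. ∎

For the families in the lower bound, a restricted Boltzmann machine therefore needs $\Omega(m/\log m)$ hidden units. An arbitrary Boltzmann machine needs $\Omega(\sqrt{mn/\log m})$ units in total.

## 5. Summary

Table 1 lists the bounds for interaction models, and Table 2 the consequences at exponential size. RBM, DBM and BM denote restricted, deep and arbitrary Boltzmann machines. A prefix C denotes the conditional version.

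| network | quantity | bound | scope | result |
|---|---|---|---|---|
| RBM | hidden units | at least $(m-n)/(n+1)$ | every $I$ | Thm. 1 |
| DBM | hidden units | $O(n^2m^{1-\delta})$, $1/\delta=1024\log^2(2n/\log m)$ | every $I$ | Thm. 2 |
| BM | hidden units | no general bound $\mathrm{poly}(n)\,m^{1-\delta}$ with fixed $\delta>0$ | assuming NUNSETH | Thm. 12 |
| BM | connections | $\Theta(mn/\log m)$ | worst $I$, $n\le m\le2^{n/3}$ | Thm. 13 |

*Table 1.* The cost of approximating arbitrarily well all Markov random fields with $m\ge2$ given interactions among $n$ variables.

| given | replaced by | units | accuracy | result |
|---|---|---|---|---|
| $m$ spin or cardinality interactions | DBM | $O(m^{1-\delta})$ | arbitrary | Thm. 6 |
| RBM, parameters at most $2^B$ | DBM | $O(Bm^{1-\delta})$ | exponentially small relative error | Thm. 7 |
| CRBM, parameters at most $2^B$ | CDBM | $O(Bm^{1-\delta})$ | exponentially small relative error | Cor. 10 |
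| shallow threshold network, $B$-bit output weights | deep threshold network | $O(Bm^{1-\delta})$ | exact | Thm. 11 |

*Table 2.* Replacing a model with $m\ge2^{\alpha n}$ interactions or hidden units on $n$ visible variables. The exponent $\delta>0$ and the implied constants depend only on $\alpha$.

## 6. Discussion

In a restricted Boltzmann machine, a hidden unit accounts for at most $n+1$ interaction coefficients. With a second hidden layer it can account, on average, for exponentially many, however the interactions are arranged, provided that there are exponentially many of them. Equation (3) shows where these coefficients are stored: on the connections between a few selector units for each block and a common pool of low-degree monomials. The feature list depends on the interaction sets, but not on their coefficients.

The same list gives a statement about optimization. If $Q$ represents a given polynomial and $\Pi$ is the penalty of Lemma 3, then for large $K$ the minimum of $Q+K\Pi$ over the hidden variables equals that polynomial. Hence every pseudo-Boolean polynomial with $m\ge2$ nonconstant terms has a quadratization with $O(n^2m^{1-\delta})$ auxiliary variables, with $\delta$ as in Theorem 2.

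The results are asymptotic, and we have not optimized the constants. The networks that save units are densely connected and use large weights. They are different from the networks that minimize connections in Theorem 13, and we make no claim about training them or sampling from them.

Several questions remain. Theorem 12 uses instances in which $n$ is a power of $\log m$, so it does not determine the best exponent for $m=2^{\alpha n}$ with fixed $\alpha$. Our unconditional lower bound on the number of units is still close to $\sqrt m$. Theorem 2 gives no gain when $m$ is polynomial in $n$. Finally, we do not know whether the factor $B$ can be removed from Theorem 7.

## A. Definitions

- A **Boltzmann machine** has binary units $z=(v,h)$ on the vertices of a graph $G$, whose edges are called connections. Its visible distributions are
$$p(v)\propto\sum_he^{E(v,h)},\qquad E(z)=\sum_ab_az_a+\sum_{\{a,a'\}\in G}W_{aa'}z_az_{a'},$$
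with real parameters $b,W$. We call $E$ the logarithmic weight.

- A **restricted Boltzmann machine** has connections only between visible and hidden units:
$$p(v)\propto\sum_h\exp(h^\top Wv+b^\top v+c^\top h).$$

- A **deep Boltzmann machine with two hidden layers** has
$$p(v)\propto\sum_{h_1,h_2}\exp(h_1^\top W_1v+h_2^\top W_2h_1+b^\top v+c_1^\top h_1+c_2^\top h_2).$$
When connections are counted, entries of $W_1$ and $W_2$ that are fixed at zero are omitted.

- The **conditional** version of either machine divides the visible layer as $v=(x,y)$ and represents $p(y\mid x)$.

- A **threshold function** is a function $\mathbb 1[\ell(v)\ge0]$ with $\ell$ real affine.

- A **feedforward linear threshold network with skip connections** is a sequence of units, each computing a threshold function of the inputs and the earlier units. Its last unit is the output. In a network with **one hidden layer**, the hidden units read only the inputs, and the output unit reads only the hidden units.
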